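# Oracle Complexity of Robust Stochastic Frank-Wolfe under Conditionally Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry of heavy-tailed gradient noise is known to speed up stochastic Frank-Wolfe methods. We study how much of this gain survives when each oracle call returns $m$ gradients that are symmetric only about a hidden random center. The noise has a conditional moment of order $p\in(0,2]$, and the center and the noise scale have moments of order $r\in(1,\infty]$. For smooth convex problems on a compact convex set and fixed $m$, small accuracy $\epsilon$ is reached with probability $1-\delta$ using $O(1/\epsilon)$ linear minimizations and $O(\epsilon^{-2-\gamma}\log(1/\delta))$ oracle calls, where

$$\gamma=\max\left\{0,\ \frac{2-\min\{r,mp\}}{\min\{r-1,mp\}},\ \frac{2-(m-1)p}{\min\{r-1,2+mp\}}\right\}$$

and the last entry is dropped for $m=1$. We prove a matching lower bound on oracle calls, valid for all algorithms, whenever $p\ge1$, $r\le3$ or $m\le2$. For every other pair $(p,r)$, the bounds match for all but at most two values of $m$. The upper bound is dimension-free and rests on an estimator whose bias before clipping is cubic in the center.

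## 1 INTRODUCTION

We consider the problem

$$\min_{x\in\mathcal X}f(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex with Euclidean diameter $D>0$, and $f$ is convex with $L$-Lipschitz gradient. Let $x_*$ be a minimizer. A point $x\in\mathcal X$ is $\epsilon$-optimal if $f(x)-f(x_*)\le\epsilon$. Frank-Wolfe methods access $\mathcal X$ through a linear minimization oracle (LMO) and $f$ through a stochastic first-order oracle (SFO).

Tang et al. [2022] analyzed (1) for gradients with a finite moment of order $1+\alpha$. Their batch sizes give SFO complexity of order $\epsilon^{-(3\alpha+2)/(2\alpha)}$. For symmetric noise they built an unbiased clipped estimator, which lowers this to $\epsilon^{-(5\alpha+3)/(4\alpha)}$.

Exact symmetry can fail even in least squares with symmetric errors. Suppose a covariate $a$ comes with responses $h(a)+e_j$, $j\le m$, whose errors are i.i.d. and symmetric given $a$. The stochastic gradients are

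$$a\big(a^\top x-h(a)\big)-ae_j .$$

They are symmetric about the first term, which is random and generally skewed. This motivates the following model.

**Definition 1.1 (Conditionally symmetric SFO).** Given $x$, the oracle draws a fresh hidden pair $(g,Q)$, where $\mathbb Eg=\nabla f(x)$ and $Q$ is a law on $\mathbb R^d$ invariant under $z\mapsto-z$. It returns $Y_j=g+\zeta_j$ for $j=1,\dots,m$, where the $\zeta_j$ are conditionally i.i.d. with law $Q$.

**Assumption 1.2 (Strong moments).** For some $p\in(0,2]$ and $r\in(1,\infty]$, the scale
$$\Lambda:=\max\Big\{\|g\|,\Big(\int\|z\|^p\,dQ\Big)^{1/p}\Big\}$$
satisfies $\|\Lambda\|_{L^r}\le\sigma$ at every query.

**Assumption 1.3 (Weak moments).** For some $p\in(0,2]$, almost surely $\|g\|\le\sigma$ and $\sup_{\|v\|=1}\int|\langle v,z\rangle|^p\,dQ\le\sigma^p$.

Taking $Q=\delta_0$ and $r=1+\alpha$ gives the strong moment condition of Tang et al. [2022]. Taking $(g,Q)$ non-random gives exactly symmetric noise.

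**Our contributions.** We prove upper and lower bounds for all $(m,p,r)$. They match in particular for all $p\ge1$, which covers the tail indices of Tang et al. [2022]. For $p\in[1,2]$ and $r\ge2$, the optimal exponent of $1/\epsilon$ under Assumption 1.2 is:

| Gradients per call | General $r\ge2$ | $r=\infty$ |
|---|---|---|
| $m=1$ | $2+\dfrac{2-p}{\min\{r-1,p\}}$ | $1+\dfrac2p$ |
| $m=2$ | $2+\dfrac{2-p}{\min\{r-1,2+2p\}}$ | $\dfrac{6+3p}{2+2p}$ |
| $m\ge3$ | $2$ | $2$ |

Our main concern is the range where $m\ge2$ and the rate is slower than $\epsilon^{-2}$. There we give up exact unbiasedness in exchange for lighter tails, and show by a polynomial extrapolation argument that a bias must be paid. We also show that the dimension changes the picture under Assumption 1.3. For $p\ge1$ and $d\ge\sigma D/\epsilon$, two gradients per call already attain the Gaussian rate.

### 1.1 RELATED WORKS

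Without symmetry, a moment of order $p\in(1,2]$ gives the optimal rate $\epsilon^{-p/(p-1)}$ [Nemirovski and Yudin, 1983] and regret $T^{1/p}$ [Liu, 2025]. Weak moments were studied for mean estimation by Cherapanamjeri et al. [2022].

The closest works are upper bounds under conditions on the noise density. Puchkin et al. [2024] obtain $\tilde O(\epsilon^{-2})$ for exactly symmetric noise using medians, and $\tilde O(\epsilon^{-3})$ when the density also has a light antisymmetric part. He [2025] obtains $O(\epsilon^{-1-2/p})$ in expectation for clipping under nearly symmetric tails. This is the exponent of our case $m=1$, $r=\infty$. Neither work treats replicates around a random center or proves lower bounds.

Our outer method is conditional gradient sliding [Lan and Zhou, 2016], in the form analyzed by Tang et al. [2022]. We pass from scalars to vectors by averaging over projections, as in the projection median of Durocher and Kirkpatrick [2009].

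**Notation.** Constants, including those hidden in $\lesssim$, depend only on $(m,p,r)$. The two smallest magnitudes among the entries of $y$ are $|y|_{(1)}\le|y|_{(2)}$, and we use the same notation for norms in a tuple of vectors. For a function $\psi$ of $m$ scalars or vectors, its sign average is

$$\mathcal A\psi(c,a):=2^{-m}\sum_{s\in\{\pm1\}^m}\psi(c+s_1a_1,\dots,c+s_ma_m).$$

## 2 ROBUST STOCHASTIC FRANK-WOLFE WITH TWO THRESHOLDS

The gradient estimator is built from the following scalar rule, constructed in Section 4.

**Proposition 2.1.** *For each $m\ge2$ there is an odd Lipschitz function $\Phi:\mathbb R^m\to\mathbb R$ such that*

$$|\Phi(y)|\lesssim|y|_{(1)}+\min\{1,|y|_{(2)}\},\tag{2}$$

$$|\mathcal A\Phi(c,a)-c|\lesssim\min\{|c|,|c|^3\}\,\mathbb 1\{|c|+|a|_{(1)}\ge1\}.\tag{3}$$

Thus a single small observation keeps $\Phi$ small, while the bias has no linear term in $c$. For $m=1$ we set $\Phi(y)=y$.

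Given thresholds $0<J\le K$ and $Z\sim\mathcal N(0,I_d)$, define

$$W:=J\,\mathbb E_Z\Big[Z\,\Phi\Big(\tfrac{\langle Z,Y_1\rangle}{J},\dots,\tfrac{\langle Z,Y_m\rangle}{J}\Big)\Big],\qquad \widehat G:=\min\Big\{1,\frac{2C_0K}{\|W\|}\Big\}W,\tag{4}$$

where $C_0$ is the constant in (11) below. The expectation reduces to an integral over the span of the $Y_j$, which has dimension at most $m$. It uses no oracle calls.

**Algorithm 1.** Take $x_0=z_0\in\mathcal X$ and positive integers $N,B$. For $k=1,\dots,N$:

1. Set $\alpha_k=2/(k+1)$ and $w_k=(1-\alpha_k)z_{k-1}+\alpha_kx_{k-1}$.
2. Call the SFO $B$ times at $w_k$, and let $\bar G_k$ be the average of the $B$ estimates (4).
3. Run Frank-Wolfe on $x\mapsto\langle\bar G_k,x\rangle+\frac{2L}{k}\|x-x_{k-1}\|^2$ until the duality gap is at most $LD^2/(kN)$. Call the result $x_k$.
4. Set $z_k=(1-\alpha_k)z_{k-1}+\alpha_kx_k$.

Return $z_N$.

## 3 HIGH-PROBABILITY BOUNDS AND THEIR OPTIMALITY

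We begin with the properties of the estimator.

**Lemma 3.1.** *We have $\|\widehat G\|\lesssim K$ and*

$$\big\|\mathbb E[\widehat G\mid g,Q]-g\big\|\lesssim\|g\|\left[\min\Big\{1,\frac{\Lambda^{mp}}{K^{mp}}\Big\}+\min\Big\{1,\frac{\|g\|^2\Lambda^{mp}}{J^{2+mp}}\Big\}\right].\tag{5}$$

*For $0\le u\le\min\{2,mp\}$ and $0\le v\le\min\{2,(m-1)p\}$,*

$$\mathbb E[\|\widehat G\|^2\mid g,Q]\lesssim\Lambda^uK^{2-u}+\Lambda^vJ^{2-v}.\tag{6}$$

*The terms containing $J$ are absent when $m=1$.*

To state the rates, put

$$\gamma_1:=\frac{2-\min\{r,mp\}}{\min\{r-1,mp\}},\qquad\gamma_2(k):=\frac{2-(m-1)p}{\min\{r-1,k+mp\}},$$

$$\overline\gamma:=\max\{0,\gamma_1,\gamma_2(2)\},\qquad\underline\gamma:=\max\{0,\gamma_1,\gamma_2(2^m-2)\},\qquad\gamma_w:=\max\Big\{0,\frac2{mp}-1\Big\}.$$

The entries $\gamma_2$ are omitted when $m=1$.

**Theorem 3.2 (Upper bounds).** *Let $\epsilon\le\min\{\sigma D,LD^2\}$ and $\delta\le1/8$. With suitable $J,K,N,B$, Algorithm 1 returns an $\epsilon$-optimal point with probability at least $1-\delta$. It makes $O(LD^2/\epsilon)$ LMO calls and $O(\sqrt{LD^2/\epsilon}+n)$ SFO calls, where:*

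*(a) under Assumption 1.2, $n=(\sigma D/\epsilon)^{2+\overline\gamma}\log(1/\delta)$;*

*(b) under Assumption 1.3 with $d\ge\sigma D/\epsilon$, $n=d\,(\sigma D/\epsilon)^{2+\gamma_w}\log(1/\delta)$.*

**Theorem 3.3 (Lower bounds).** *There is $c_0>0$ such that the following holds for $\epsilon\le c_0\sigma D$ and $\delta\le1/8$. Suppose a randomized algorithm knows $\mathcal X$, makes at most $n$ SFO calls, and returns an $\epsilon$-optimal point with probability at least $1-\delta$ for every linear objective and every admissible oracle.*

*(a) Under Assumption 1.2, for every $\mathcal X$, we have $n\gtrsim(\sigma D/\epsilon)^{2+\underline\gamma}\log(1/\delta)$.*

*(b) Under Assumption 1.3, let $\mathcal X$ be a Euclidean ball and $d\ge\sigma D/\epsilon$. If $m=1$ or $mp\ge2$, then $n\gtrsim d\,(\sigma D/\epsilon)^{2+\gamma_w}$.*

**Corollary 3.4.** *We have $\underline\gamma=\overline\gamma$ unless all three of the following hold:*

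$$m\ge3,\qquad r>3+mp,\qquad\frac4{p(2+p)}<m<1+\frac2p.\tag{7}$$

*Outside (7), the optimal SFO complexity under Assumption 1.2 is $\Theta\big((\sigma D/\epsilon)^{2+\overline\gamma}\log(1/\delta)\big)$ for $\delta\le1/8$ and all sufficiently small $\epsilon$.*

**Remark 3.5.** Conditions (7) force $p<1$ and $r>3$. The interval for $m$ has length $1+2/(2+p)<2$, so it contains at most two integers. We do not determine the exponent in these cases.

**Remark 3.6.** Let $m=2$ and $1\le p<2$. Under Assumption 1.3 with $d\ge\sigma D/\epsilon$, the optimal complexity on the ball at constant confidence is $d(\sigma D/\epsilon)^2$, as for Gaussian noise. Some condition on $d$ is necessary. The instances of Theorem 3.3(a) with $r=\infty$ satisfy Assumption 1.3, so in fixed dimension the exponent is at least $(6+3p)/(2+2p)>2$.

Our lower bounds above $\epsilon^{-2}$ use a varying center, so they do not apply to an exactly symmetric oracle for one fixed objective. They do apply to exactly symmetric noise when the objective changes.

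**Corollary 3.7.** *An oblivious adversary chooses differentiable convex losses $f_t$ with $\|\nabla f_t\|\le\sigma$, and symmetric laws $Q_t$ with $\int\|z\|^pdQ_t\le\sigma^p$. In round $t\le T$, the learner plays $x_t\in\mathcal X$ and observes only $m$ copies of $\nabla f_t(x_t)$ with i.i.d. noise from $Q_t$. Take $r=\infty$ and suppose (7) fails. Then the minimax expected regret, with projections allowed, is $\Theta\big(\sigma D\,T^{(1+\overline\gamma)/(2+\overline\gamma)}\big)$. For $p\ge1$ and $m=2$ the exponent is $(4+p)/(6+3p)$.*

## 4 A SCALAR RULE WITH CUBIC BIAS

Write $\operatorname{Sym}$ for averaging over permutations of the arguments. Taking odd parts preserves all properties required in Lemma 4.1 and Proposition 2.1, so we need not check oddness of the functions we construct.

We use one decomposition twice. For an odd function $F$ on $\mathbb R^k$, let $z^{[l]}$ be $z$ with its first $l$ coordinates negated, and put

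$$F_l(z):=\tfrac12\big[F(z^{[l-1]})-F(z^{[l]})\big].\tag{8}$$

Then $F=\sum_{l=1}^kF_l$, and $F_l$ is odd in $z_l$. If $F$ vanishes when $|z|_{(1)}\le b$, so does each $F_l$.

The first step is an auxiliary unbiased rule.

**Lemma 4.1.** *For $m\ge2$ there is an odd, Lipschitz, permutation-invariant $\Psi:\mathbb R^m\to\mathbb R$ that satisfies $\mathcal A\Psi(c,a)=c$ and vanishes whenever two coordinates vanish.*

*Proof.* For $m=2$ take the mean. Given $\Psi$ for $m$, put $F(z)=\Psi(0,z)$ on $\mathbb R^{m-1}$. This function vanishes whenever a coordinate does. Let

$$\kappa(y,y',y'')=y+y'+y''-3\operatorname{median}(y,y',y'').$$

The function $\kappa$ is odd, is invariant under permutations and common translations, and has $\kappa(0,0,t)=t$. On $\mathbb R^{m+1}$ define

$$M(y,y',z)=\sum_{l=1}^{m-1}F_l\big(z_1,\dots,z_{l-1},\kappa(y,y',z_l),z_{l+1},\dots,z_{m-1}\big).$$

In the sign average of the $l$-th term, reversing the three signs that enter $\kappa$ negates the term. Hence $\mathcal AM=0$.

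Now permute $(0,0,z)$ uniformly at random. The $l$-th term vanishes unless both marked zeros enter $\kappa$, which has probability $3/\binom{m+1}2$. On that event it equals $F_l$ at a uniform permutation of $z$. Therefore

$$\operatorname{Sym}M(0,0,z)=\frac{6F(z)}{m(m+1)}.$$

Regarding $\Psi$ as a function of $m+1$ variables that ignores the last one, we have $\operatorname{Sym}\Psi(0,0,z)=2F(z)/(m+1)$. So $\operatorname{Sym}(\Psi-\frac m3M)$ has the required properties for $m+1$. □

The next lemma supplies a correction with prescribed values on the coordinate axes and only a cubic sign average.

**Lemma 4.2.** *Let $\varphi(v)=\varphi(v;\xi)$ be smooth in $v\in\mathbb R$ and a vector parameter $\xi$, with first and second derivatives $\lesssim1$. Suppose $\varphi$ is odd in $v$ and vanishes for $|v|\le3$. Then there is a function $M_\varphi(y_1,y_2)$ such that:*

*(a) $M_\varphi$ is symmetric in $(y_1,y_2)$, is Lipschitz in $(y_1,y_2,\xi)$, and vanishes when $\varphi(\cdot\,;\xi)\equiv0$;*

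*(b) $M_\varphi(0,y)=\varphi(y)$;*

*(c) for fixed $\xi$, $\ |\mathcal AM_\varphi(c,a)|\lesssim\min\{|c|,|c|^3\}\,\mathbb 1\{|c|+|a|_{(1)}\ge1\}$.*

*Proof.* Fix a smooth even function $\eta$, supported in $\{1/4\le|t|\le1/3\}$, with $\int_0^1\eta=1$. Define

$$H(u,v)=\frac{\varphi(v)}v\,\eta\Big(\frac uv\Big),\qquad\chi(u,v)=H(u,v)-H(v,u),$$

$$M_\varphi(y_1,y_2)=\int_0^{y_1+y_2}\chi(w,y_1-y_2)\,dw,$$

with $H=0$ for $|v|\le3$. The function $\chi$ is smooth, antisymmetric and even in each argument. Since $|\varphi(v)|\lesssim|v|$, both $\chi$ and its second derivatives in $(u,v)$ are bounded.

For part (a), note that $\chi(w,t)$ is supported where $|t|/4\le|w|\le4|t|$. On that set its first derivatives in $t$ and $\xi$ are $O(1/|t|)$, so their integrals in $w$ are bounded. Hence $M_\varphi$ has bounded gradient. The other claims in (a) are immediate.

For part (b), we have $H(y,w)=0$ when $|w|\le|y|$, and $\int_0^yH(w,y)\,dw=\varphi(y)$.

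For part (c), put $u=a_1+a_2$ and $v=a_1-a_2$. Evenness and then antisymmetry give

$$\begin{aligned}4\,\mathcal AM_\varphi(c,a)&=\int_{u-2c}^{u+2c}\chi(w,v)\,dw+\int_{v-2c}^{v+2c}\chi(w,u)\,dw\\&=\int_{-2c}^{2c}\big[\chi(u+w,v)-\chi(u,v+w)\big]\,dw.\end{aligned}\tag{9}$$

The last integrand is bounded, vanishes at $w=0$, and has bounded second derivative. Its linear term integrates to zero, so the integral is $O(\min\{|c|,|c|^3\})$.

Finally, if $\chi(u',v')\ne0$, the larger of $|u'|,|v'|$ exceeds $3$ and is at least three times the smaller. Thus $|u'+v'|>2$ and $|u'-v'|>2$. In the last line of (9) these quantities are $|2a_1+w|$ and $|2a_2\pm w|$, with $|w|\le2|c|$. This gives the indicator. □

*Proof of Proposition 2.1.* Take $\Psi$ from Lemma 4.1 and let $F(z)=\Psi(0,z)$, so that $|F(z)|\lesssim|z|_{(1)}$. Precompose $F$ with coordinatewise soft-thresholding at level $4$. Then convolve with a product of identical smooth even densities supported in $[-1,1]$.

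The resulting function $\widetilde F$ is odd and permutation-invariant. It has bounded first and second derivatives, vanishes when $|z|_{(1)}\le3$, and satisfies

$$|F(z)-\widetilde F(z)|\lesssim\min\{1,|z|_{(1)}\}.\tag{10}$$

Decompose $\widetilde F$ by (8). Let $\varphi_l$ be $\widetilde F_l$ viewed as a function of $z_l$, with the other coordinates as the parameter. Set

$$M(y,z)=\sum_{l=1}^{m-1}M_{\varphi_l}(y,z_l),\qquad\Phi=\Psi-\frac m2\operatorname{Sym}M.$$

Under a uniform permutation of $(0,z)$, the $l$-th term vanishes unless the marked zero is one of its two main arguments. This has probability $2/m$. By Lemma 4.2(b), $\operatorname{Sym}M(0,z)=\frac2m\widetilde F(z)$, and so $\Phi(0,z)=F(z)-\widetilde F(z)$.

Since $\Phi$ is Lipschitz and permutation-invariant, moving the smallest coordinate to zero and applying (10) proves (2).

To prove (3), average each term first over the signs of its two main arguments and apply Lemma 4.2(c). The term also vanishes unless $|c|+|a_j|>3$ for every other coordinate $j$. Together with $\mathcal A\Psi(c,a)=c$, this gives (3). □

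## 5 PROOFS FOR SECTION 3

By rescaling $x$ and $f$, we assume $\sigma=D=1$.

### 5.1 UPPER BOUNDS

*Proof of Lemma 3.1.* Testing against unit vectors and applying Cauchy-Schwarz gives $\|\mathbb E_Z[Zh(Z)]\|\le\|h\|_{L^2}$ for every scalar function $h$. Hence $W$ is an odd Lipschitz function of $(Y_1,\dots,Y_m)$, with constant independent of $d$. Bounding the right side of (2) by the projections of the two shortest $Y_j$ gives

$$\|W\|\le C_0\big(\|Y\|_{(1)}+\min\{J,\|Y\|_{(2)}\}\big).\tag{11}$$

For $m=1$ we have $W=Y_1$, and all terms containing $J$ are omitted.

Condition on $(g,Q)$ and put $T_j=\|g\|+\|\zeta_j\|$. These variables are independent, with $\mathbb ET_j^p\lesssim\Lambda^p$. By symmetry of $Q$,

$$\mathbb E\widehat G-g=\mathbb E\big[\mathcal A(\widehat G-W)(g,\zeta)\big]+\mathbb E\big[\mathcal AW(g,\zeta)-g\big].$$

Both integrands are bounded, as we now show, so $W$ itself need not be integrable.

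The map $\widehat G-W$ is odd and Lipschitz. Its sign average therefore vanishes at $g=0$ and is $O(\|g\|)$ in general. By (11) and $J\le K$, the sign average also vanishes unless every $T_j$ exceeds $K$. Markov's inequality gives the first term of (5).

Next, put $c=\langle Z,g\rangle$ and $a_j=\langle Z,\zeta_j\rangle$. Since $\mathbb E_Z[Zc]=g$, inequality (3) gives $\mathcal AW-g=\mathbb E_Z[Z\beta]$ with

$$|\beta|\lesssim\min\Big\{|c|,\ |c|^3J^{-2-mp}\prod_j(|c|+|a_j|)^p\Big\}.$$

Hölder's inequality and the equivalence of Gaussian moments yield

$$\|\beta\|_{L^2(Z)}\lesssim\min\Big\{\|g\|,\ \|g\|^3J^{-2-mp}\prod_jT_j^p\Big\}.$$

Taking the expectation over $\zeta$ gives the second term of (5).

Finally, $\|\widehat G\|\lesssim\min\{K,T_{(1)}\}+\min\{J,T_{(2)}\}$, and

$$\min\{K,T_{(1)}\}^2\le K^{2-u}\prod_jT_j^{u/m},\qquad\min\{J,T_{(2)}\}^2\le J^{2-v}\sum_i\prod_{j\ne i}T_j^{v/(m-1)}.$$

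Every exponent of a $T_j$ is at most $p$. Independence and Jensen's inequality prove (6). □

*Proof of Theorem 3.2.* We first choose the thresholds so that, at every query,

$$\|\mathbb E\widehat G-\nabla f\|\le\epsilon/16,\qquad\mathbb E\|\widehat G\|^2\le V,\qquad\|\widehat G\|\le V/\epsilon.\tag{12}$$

For part (a), let $\theta_1=\min\{r-1,mp\}$ and $\theta_2=\min\{r-1,2+mp\}$. For $b\le1$ take $K=b^{-1/\theta_1}$ and $J=b^{-1/\theta_2}$, so that $1\le J\le K$. As $1+\theta_i\le r$, inequality (5) bounds the bias by a constant times

$$K^{-\theta_1}\mathbb E\Lambda^{1+\theta_1}+J^{-\theta_2}\mathbb E\Lambda^{1+\theta_2}\le2b.$$

Use (6) with $u=\min\{2,r,mp\}$ and $v=\min\{2,r,(m-1)p\}$. Then $K^{2-u}=b^{-\max\{0,\gamma_1\}}$ and $J^{2-v}\le\max\{K^{2-u},b^{-\gamma_2(2)}\}$. So the second moment is $O(b^{-\overline\gamma})$.

Also $\min\{r,mp\}\le1+\theta_1$, which gives $1/\theta_1\le1+\gamma_1$ and hence $K\le b^{-1-\overline\gamma}$. Taking $b$ to be a small multiple of $\epsilon$ proves (12) with $V\asymp\epsilon^{-\overline\gamma}$.

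For part (b), the quantity $\mathbb E_Z|\langle Z,z\rangle|^p$ is a constant multiple of $\|z\|^p$. Thus $\int\|z\|^pdQ\lesssim\mathbb E\|Z\|^p\le d^{p/2}$, and $\Lambda\lesssim\sqrt d$. Take $J=C_1\sqrt d$ and $K=J\epsilon^{-1/(mp)}$ with $C_1\ge1$.

By (5), the bias is $O(C_1^{-mp}(\epsilon+1/d))$. Since $d\ge1/\epsilon$, this is at most $\epsilon/16$ for large $C_1$. Applying (6) with $u=\min\{2,mp\}$ and $v=0$, and noting $1/(mp)\le1+\gamma_w$, proves (12) with $V\asymp d\epsilon^{-\gamma_w}$.

We now analyze the algorithm. Put $\bar\Delta_k=\bar G_k-\nabla f(w_k)$. The deterministic inequality of Tang et al. [2022, Lemma 3.2; inequality (3) of the supplement] holds for arbitrary gradient estimates. With our parameters it implies

$$f(z_N)-f(x_*)\le\frac{6L}{N^2}+\frac2{N(N+1)}\sum_{k=1}^Nk\langle\bar\Delta_k,x_*-x_{k-1}\rangle+\frac1{2L}\sum_{k=1}^N\|\bar\Delta_k\|^2.\tag{13}$$

Take $N=\lceil\sqrt{24L/\epsilon}\rceil$, so that $N^2\le36L/\epsilon$. Write $\bar\Delta_k=b_k+B^{-1}\sum_i\xi_{k,i}$, where $\|b_k\|\le\epsilon/16$ and the $\xi_{k,i}$ are martingale differences. Define

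$$M_1=\frac2{N(N+1)B}\sum_{k,i}k\langle\xi_{k,i},x_*-x_{k-1}\rangle,\qquad M_2=\frac1{NB}\Big(\sum_i\xi_{k,i}\Big)_{k\le N}\in(\mathbb R^d)^N.$$

Each is a sum of Hilbert-space martingale differences. The increments are bounded by $a_0=4V/(NB\epsilon)$, and the total conditional variance is at most $v_0=4V/(NB)$. Such a sum satisfies

$$\mathbb P(\|M\|\ge t)\le2\exp\Big(-\frac{t^2}{2v_0+2a_0t/3}\Big)$$

by Pinelis [1994, Theorem 3.4]. Choose $B=\lceil CV\log(1/\delta)/(N\epsilon^2)\rceil$ with $C$ large. With probability at least $1-\delta$, both $|M_1|$ and $\|M_2\|$ are at most $\epsilon/16$. On this event (13) is at most

$$\frac\epsilon4+\frac\epsilon8+\frac{(N+N^2)\epsilon^2}{256L}<\epsilon.$$

The number of SFO calls is $NB\lesssim N+V\epsilon^{-2}\log(1/\delta)$.

On a set of unit diameter, Frank-Wolfe reaches duality gap $\tau$ for a $\lambda$-smooth convex function within $O(1+\lambda/\tau)$ LMO calls [Jaggi, 2013, Theorem 2]. In Step 3 we have $\lambda/\tau=4N$, so the total is $O(N^2)=O(L/\epsilon)$. □

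### 5.2 LOWER BOUNDS

A *source* is a pair $(c,Q)$, where $c\in\mathbb R$ and $Q$ is a compactly supported symmetric law on $\mathbb R$. For a finite signed measure $\omega$ on sources, define

$$P_\omega=\int(\delta_c*Q)^{\otimes m}\,d\omega,\qquad\operatorname{cost}(\omega)=\int\max\{1,\Lambda\}^r\,d|\omega|.$$

For $r=\infty$, the last integrand is $1$ if $\Lambda\le1$ and $\infty$ otherwise. We write $\|\cdot\|_1$ for the total variation norm.

**Lemma 5.1.** *Fix $\theta,h>0$. Suppose that for every integer $K\ge1$ there are a signed measure $\omega$ and a positive measure $\pi$ on sources such that*

$$\int c\,d\omega\ge\frac K2,\quad\operatorname{cost}(\omega)\le CK^{1+\theta},\quad\|P_\omega\|_1\le C,\quad\operatorname{cost}(\pi)\le1,\quad|P_\omega|\le CK^hP_\pi.$$

*Then the bound of Theorem 3.3(a) holds with $\max\{0,(2-h)/\theta\}$ in place of $\underline\gamma$.*

*Proof.* Put $\mu=3\epsilon$. Take $K=1$ if $h\ge2$, and $K=\lfloor(4C\mu)^{-1/\theta}\rfloor$ otherwise. Let $t=2\mu/\int c\,d\omega\le4\mu/K$. For small $\epsilon$ we have $K\ge1$ and $\operatorname{cost}(t\omega)\le1$.

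Denote reflection $c\mapsto-c$ by a check, and consider

$$\pi_\pm=\tfrac14\big[t|\omega|+t|\check\omega|+\pi+\check\pi\pm t(\omega-\check\omega)\big].$$

These are positive measures with the same mass, which is at most one. Complete them to probability measures by adding mass at $(0,\delta_0)$. Their mean centers are $\pm\mu$. Reflection preserves $\Lambda$, so both satisfy Assumption 1.2.

Their observation laws $P_\pm$ obey $P_+-P_-=\frac t2(P_\omega-P_{\check\omega})$. Hence $|P_+-P_-|\le2CtK^hP_-$ and $\|P_+-P_-\|_1\le Ct$. It follows that

$$\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le2C^2t^2K^h\lesssim\epsilon^2K^{h-2}.$$

Let $e$ be the unit direction of a diameter of $\mathcal X$. For $f_\pm(x)=\pm\mu\langle e,x\rangle$, let the oracle return $(y_1e,\dots,y_me)$ with $y\sim P_\pm$, regardless of the query. The two optimality gaps of any point sum to $3\epsilon$. So the algorithm yields a test with both error probabilities at most $\delta$.

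The Bretagnolle-Huber inequality [Tsybakov, 2009, Theorem 2.2] gives $2\delta\ge\frac12\exp(-n\,\mathrm{KL}(P_+\|P_-))$. Since $\delta\le1/8$, we obtain $n\gtrsim\epsilon^{-2}K^{2-h}\log(1/\delta)$. □

Let $R_a=\frac12(\delta_a+\delta_{-a})$. For $a\in\mathbb R^m$, let $U_{c,a}$ be the law of a uniform permutation of $(c+s_ja_j)_{j\le m}$, with independent uniform signs. The next lemma represents these laws by sources of bounded scale, even when $c$ is large.

**Lemma 5.2.** *Let $K\ge1$.*

*(a) If $|c|\le1$ and $\|a\|_\infty\le2K$, then $U_{c,a}=P_{\omega_{c,a}}$ for a finitely supported signed measure on sources with center $c$ and $\Lambda\le1$. It has total mass one and cost $O(K^{mp})$.*

*(b) If $c$ is a positive integer and $c+\|a\|_\infty\le2K$, then $U_{c,a}=P_\omega$ for a finitely supported signed measure on sources with $\Lambda\le1$, of cost $O(K^{2^m-1+mp})$.*

*(c) Let $\lambda\ne0$ be a signed measure with $\|\lambda\|_1\lesssim1$, carried by points of $[-2K,2K]^m$ with at most $k$ nonzero coordinates. Then $|\lambda|\lesssim K^{kp}P_\pi$ for some positive $\pi$ of cost one.*

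*Proof.* Put $\rho=(2K)^{-p}/(2m)$.

For part (a), inclusion-exclusion gives the polarization identity

$$m!\,\rho^m\,U_{c,a}=\sum_{I\subset\{1,\dots,m\}}(-1)^{m-|I|}\Big(\delta_c*\big(\delta_0+\rho\sum_{j\in I}R_{a_j}\big)\Big)^{\otimes m}.$$

Each measure $\delta_0+\rho\sum_{j\in I}R_{a_j}$ has mass in $[1,2]$ and $p$-th moment at most one. Normalizing these measures gives $\omega_{c,a}$, of cost $O(\rho^{-m})$. Its total mass is that of $U_{c,a}$, namely one.

For part (b), put $q=2^m$ and list the sign vectors as $s^1,\dots,s^q$. On measure-valued functions of $a\in\mathbb R^m$, define the commuting shifts $(S_jV)(a)=V(a+s^j/q)$. Let $V_j(a)$ be the law of a uniform permutation of $(s^j_la_l)_{l\le m}$. Since $c+s_la_l=s_l(a_l+cs_l)$, every integer $i\ge0$ satisfies

$$U_{i/q,\,\cdot}=\frac1q\sum_{j=1}^qS_j^iV_j.\tag{14}$$

Let $k=cq$. Newton's interpolation formula is the polynomial identity

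$$X^k\equiv\sum_{i=0}^{q-1}\mathsf h_{k-i}(S_1,\dots,S_{i+1})\prod_{l=1}^i(X-S_l)\pmod{\prod_{l=1}^q(X-S_l)},$$

where $\mathsf h_{k-i}$ is the sum of all $\binom ki$ monomials of degree $k-i$ in its $i+1$ arguments.

Write the right side as $\sum_{i<q}A_i(S)X^i$. The polynomials $A_i$ have degree at most $k$, and their absolute coefficients sum to at most $\sum_{i<q}2^i\binom ki\lesssim K^{q-1}$. Substituting $X=S_j$ for each $j$ and using (14) gives

$$U_{c,\,\cdot}=\sum_{i<q}A_i(S)\,U_{i/q,\,\cdot}.$$

Each center $i/q$ lies in $[0,1]$, and each monomial of $A_i$ moves $a$ by at most $c$ in the maximum norm. Applying part (a) to every term proves (b).

For part (c), put $Q_y=(1-m\rho)\delta_0+\rho\sum_jR_{y_j}$. The source $(0,Q_y)$ has $\Lambda\le1$, and $Q_y^{\otimes m}(\{y\})\ge2^{-m}(\rho/2)^k$. Take $\pi$ to be the law of $(0,Q_y)$ when $y\sim|\lambda|/\|\lambda\|_1$. □

*Proof of Theorem 3.3.* For part (a), we apply Lemma 5.1 to four constructions.

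**1. A large center** ($r<\infty$). Take $\omega=\delta_{(K,\delta_0)}$, so that $\theta=r-1$. The choice $\pi=K^{-r}\omega$ gives $h=r$, which is the classical heavy-tailed instance. Lemma 5.2(c) alternatively gives $h=mp$.

**2. A small shift of wide noise.** Let $a$ be uniform on $[-K,K]^m$ and put $\omega=K\,\mathbb E_a(\omega_{1,a}-\omega_{0,a})$. Then $\int c\,d\omega=K$ and $\theta=mp$. The measure $P_\omega$ is $K$ times the difference of the uniform laws on $[1-K,1+K]^m$ and $[-K,K]^m$, so $\|P_\omega\|_1\le m$. Lemma 5.2(c) gives $h=mp$.

These two constructions yield the exponent $\max\{0,\gamma_1\}$. Use the second when $mp\le r-1$, and the first with $h=\min\{r,mp\}$ otherwise.

**3. A two-point law with one outcome removed** ($m\ge2$, $r<\infty$). Take

$$\omega=\delta_{(K,R_K)}-2^{-m}\delta_{(2K,\delta_0)}.$$

Then $\int c\,d\omega=K(1-2^{1-m})\ge K/2$ and $\theta=r-1$. The measure

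$$P_\omega=U_{K,(K,\dots,K)}-2^{-m}U_{2K,0}\tag{15}$$

is the uniform law on $\{0,2K\}^m$ with the atom $(2K,\dots,2K)$ deleted. Every remaining atom has a zero coordinate. So Lemma 5.2(c) gives $h=(m-1)p$.

**4. The same observations from bounded centers** ($m\ge2$). By Lemma 5.2(b), the measure (15) equals $P_{\omega'}$ for some $\omega'$ of cost $O(K^{2^m-1+mp})$. The noise laws are symmetric and compactly supported, so

$$\int c\,d\omega'=\int y_1\,dP_{\omega'}=K(1-2^{1-m}).$$

Thus Lemma 5.1 applies with $\theta=2^m-2+mp$ and $h=(m-1)p$.

Constructions 3 and 4 yield the exponent $\gamma_2(2^m-2)$. This completes part (a).

For part (b), let $\mathcal X$ be the centered ball of radius $1/2$. Since $d\ge1/c_0$, we may assume $d$ is large. Choose $e^{\Omega(d)}$ unit vectors $v$ with pairwise inner products at most $1/2$, and let $f_v(x)=\mu\langle v,x\rangle$.

For two distinct vectors, the gaps of any feasible point sum to at least $\mu(1-\sqrt3/2)>\mu/8$. So a $\mu/16$-optimal point identifies $v$. By Fano's inequality, $n\gtrsim d/\Delta$ whenever the pairwise KL divergences of one oracle call are at most $\Delta$.

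If $mp\ge2$, take $g=\mu v$ and $Q=\mathcal N(0,I)$. Then $\Delta=2m\mu^2$ suffices.

If $m=1$, let $\mu\le1/2$, $K=\mu^{-1/p}$ and $\Sigma=I-vv^\top/2$. The density of $\mathcal N(\pm v,\Sigma)$ relative to $\mathcal N(0,I)$ is at most $\sqrt2\,e<4$. Therefore the three measures

$$\tfrac1{16}\mathcal N(v,\Sigma)+\mu\,\mathcal N(v,K^2I),\qquad\tfrac1{16}\mathcal N(-v,\Sigma),$$

$$(1-\mu)\,\mathcal N(0,I)-\tfrac1{16}\mathcal N(v,\Sigma)-\tfrac1{16}\mathcal N(-v,\Sigma)$$

are positive. They are symmetric about $v$, $-v$ and $0$, respectively.

Let the oracle select one of them with probability equal to its mass and sample from its normalization. The mean center is $\mu v$, and all conditional weak $p$-th moments of the noise are at most $17$. The observation has law

$$(1-\mu)\,\mathcal N(0,I)+\mu\,\mathcal N(v,K^2I).$$

Convexity of KL shows that $\Delta=2\mu/K^2=2\mu^{1+2/p}$ suffices.

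In both cases, divide the objective and the observations by $17^{1/p}$ and take $\mu=16\cdot17^{1/p}\epsilon$. This proves part (b). □

*Proof of Corollary 3.4.* The exponents agree by definition if $m\le2$ or $r\le3+mp$. If $(m-1)p\ge2$, both values of $\gamma_2$ are nonpositive.

Suppose now that $r>3+mp$ and $mp(2+p)\le4$. Then $\gamma_1=(2-mp)/(mp)\ge p/2$, and

$$\gamma_2(2)=\frac{mp\,\gamma_1+2\cdot(p/2)}{mp+2}\le\gamma_1.$$

So both exponents equal $\gamma_1$. The complexity claim follows from Theorems 3.2(a) and 3.3(a), since $\sqrt{L/\epsilon}\le\epsilon^{-2}$ for small $\epsilon$. □

*Proof of Corollary 3.7.* Run projected online gradient descent with step size $(VT)^{-1/2}$ and the estimator satisfying (12). The usual telescoping of squared distances bounds the expected regret by $\sqrt{VT}+\epsilon T/16$, where $V\asymp\epsilon^{-\overline\gamma}$. Taking $\epsilon=T^{-1/(2+\overline\gamma)}$ proves the upper bound.

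Conversely, draw $(g_t,Q_t)$ i.i.d. from an instance in the proof of Theorem 3.3(a) with $r=\infty$, and set $f_t(x)=\langle g_t,x\rangle$. If a learner guarantees expected regret $\mathcal R$, its average iterate has expected optimality gap at most $\mathcal R/T$. That iterate is therefore $8\mathcal R/T$-optimal with probability at least $7/8$. Theorem 3.3(a) implies that either $\mathcal R>c_0T/8$ or $T\gtrsim(T/\mathcal R)^{2+\underline\gamma}$. Both give the lower bound. □
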